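# The Sample Complexity of Improper Reinforcement Learning with a Linear Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has $M$ black-box controllers for an unknown Markov decision process and seeks their best state-independent mixture. The actor-critic guarantee of Zaki et al. (2022) for this problem contains an actor error that persists even when the critic is perfect. We remove this error and determine the cost of doing so.

Our only structural assumption is that the value function of one comparator mixture is linear in $d$ known features, with weights of norm at most $W$. We give an algorithm that comes within $\epsilon$ of this comparator after $\tilde O\big(R\,M^2dW^2/((1-\gamma)^3\epsilon^2)\big)$ transitions. The factor $R$ is at most $d$, is at most the number of controllers the comparator uses, and is constant when their weights are comparable.

We prove a lower bound that matches up to $R$ and logarithms, even for learners that may output arbitrary policies. For balanced mixtures and $W=1/(1-\gamma)$, the minimax sample complexity is therefore $\tilde\Theta\big(M^2d/((1-\gamma)^5\epsilon^2)\big)$. On a single trajectory, without resets or ergodicity, the minimax regret is $W(M^2d)^{1/3}T^{2/3}$ up to $R^{1/3}$ and logarithms.

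## 1. Introduction

Controllers for a new system are often available before any data from it, having been designed by hand or trained on imperfect simulators. Zaki, Mohan, Gopalan and Mannor (2022) proposed to combine such controllers by drawing one independently at each step and learning the distribution of the draw. They called this *improper reinforcement learning*, and showed that a mixture can be far better than each of its components. A mixture has only $M$ parameters, so one hopes to find the best one with few trials, however large the state space is.

Their results leave this hope unresolved. Their policy gradient theorem needs exact gradients, and its proof assumes that the best mixture has nonnegative advantage against every mixture at every state. Their natural actor-critic theorem assumes uniform ergodicity and a linear critic for all mixtures. It still leaves an error of order $\sqrt{\Delta_{actor}/(1-\gamma)^3}$, where $\Delta_{actor}$ measures how much the advantage of a controller varies with the state. Neither more data nor better features reduce this term.

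We ask whether a linear critic is enough to find the *globally* best mixture, and how many samples this takes.

**Overview of the approach.** Since a mixture $p$ ignores the state, its importance-weighted temporal-difference (TD) error under critic weights $w$ is linear in $p\otimes(1,w)$. We keep a population of actor-critic pairs and use this linearity to share each observed transition among them. The resulting scores are biased for most members. They are correct for the comparator and for the population average, and a multiplicative-weights argument needs nothing else.

**Our Contributions.** Write $\Lambda=1/(1-\gamma)$.

- **Global optimality (Theorem 4.1).** Our algorithm competes with any mixture whose value function is linear, using $\tilde O(RM^2dW^2\Lambda^3/\epsilon^2)$ transitions. The bound has no actor error, mixing time, distribution mismatch coefficient or dependence on the number of states.
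- **A single trajectory (Theorem 4.2).** Without resets, the same algorithm has regret $\tilde O(W(RM^2d)^{1/3}T^{2/3})$.
- **Lower bounds (Theorems 5.1 and 5.2).** Both guarantees are optimal up to the factor $R$ and logarithms. The price of global optimality is quadratic in the number of controllers, and $\sqrt T$ regret with a polynomial prefactor is impossible.

**Related Work (brief).**

**Mixtures of given policies.** Banijamali et al. (2019) show that optimizing the mixture is NP-hard even in a known tabular MDP. They give an efficient planner when the base policies have overlapping occupancy measures. Our results concern samples.

**Bellman rank.** The linearity above says that our problem has Bellman rank $O(Md)$ in the sense of Jiang et al. (2017); see also Du et al. (2021). Once this is noticed, their theory gives a polynomial bound for the episodic analogue, with dimension dependence of order $M^3d^2(M+d)$. For off-policy bilinear classes, Liu et al. (2025b) obtain episodic regret $T^{7/9}$. These results need resets and give no matching lower bound for mixtures. Liu et al. (2025a) obtain a rate linear in the rank, times the log-size of the function class, when both $Q^*$ and $V^*$ are linear. They also attach a separate policy learner to each hypothesis, under full-information feedback.

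**Linear value of one policy.** For a state-dependent comparator, TensorPlan (Weisz et al., 2021) uses a simulator and a number of queries exponential in the number of actions. Exponential lower bounds are known for such problems (Weisz et al., 2022; Wang et al., 2021). Our hard instances borrow one device from those lower bounds: values are multiplied by a factor computed from the learner's guess, and that guess equals the secret when the comparator plays.

**Online learning tools.** We use the linear bandit estimator of Dani et al. (2007), a variance bonus as in Bartlett et al. (2008), and an inequality of Catoni (2012). Running a master algorithm over base learners follows Agarwal et al. (2017). Training a no-regret actor against a *known* comparator's value function is the idea of Ross and Bagnell (2014).

## 2. Motivating Examples

### 2.1 A Perfect Critic Does Not Rescue Gradient Ascent

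Take states $\{0,1,2,3\}$, starting from $0$. Controller $K_1$ moves from $s$ to $\min(s+1,3)$, paying $1$ if $s=3$ and $0$ otherwise. Controller $K_2$ moves to $0$ and pays $3/4$. If $K_1$ has weight $p$, then
$$(1-\gamma)V^p(0)=\gamma^3p^4+\tfrac34(1-p).$$
This is decreasing on $[0,1/2]$. Exact gradient or natural gradient ascent from the uniform mixture therefore never exceeds $3/4$, while $p=1$ attains $\gamma^3$. Four indicator features give an exact critic for every mixture. Removing the actor error thus requires a different algorithm.

### 2.2 Queueing Networks with Finite Buffers

Consider $J$ queues with buffer size $B$ and arrivals that are IID over time. Each controller serves a fixed set of queues, and the reward is one minus the normalized total backlog.

Under any mixture, each queue is a Markov chain on its own. Hence $V^p(q)=\frac1J\sum_jV_j^p(q_j)$ with $0\le V_j^p\le\Lambda$. Although there are $(B+1)^J$ states, scaled per-queue indicators give an exact linear critic with $d=J(B+1)$ and $W=\Lambda\sqrt{B+1}$. A state-dependent policy generally couples the queues and destroys this decomposition.

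## 3. Problem Statement and Notation

The MDP has a finite state space of arbitrary size, rewards in $[0,1]$ and initial distribution $\rho$. The learner acts through controllers $K_1,\dots,K_M$. A *mixture* is a distribution $p$ on $[M]$, executed by drawing a fresh controller from $p$ at each step. We write $r_p$, $P_p$ and $V^p$ for its expected reward, transition kernel and $\gamma$-discounted value.

Each visited state reveals a feature vector $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|_2\le1$. A *critic* is a vector $w$ with $\|w\|_2\le W$, where $W\ge1$ is known. We consider two settings.

**Discounted setting.** The learner may reset to $\rho$. There are a mixture $p^*$ and a critic $w^*$ such that
$$|V^{p^*}(s)-\phi(s)^\top w^*|\le\Delta_{critic}\quad\text{for all }s.\tag{1}$$

**Single-trajectory setting.** There are no resets. There are a mixture $p^*$, a critic $w^*$ and $g\in[0,1]$ such that $v=\phi^\top w^*$ satisfies
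$$|r_{p^*}(s)+P_{p^*}v(s)-v(s)-g|\le\Delta\quad\text{for all }s.\tag{2}$$
The long-run average reward of $p^*$ is then within $\Delta$ of $g$. The regret $\mathcal R(T)$ is $Tg$ minus the learner's expected reward over $T$ steps.

The error bounds in (1) and (2) are known to the learner. The main case of interest is that $p^*$ is the best mixture, but the upper bounds do not require this.

**The imbalance of a mixture.** Let $\mathcal P_{k,\chi}$ be the set of mixtures with at most $k$ nonzero weights and $k\|p\|_2^2\le\chi$. A mixture with support size $k$ always lies in $\mathcal P_{k,k}$. It lies in $\mathcal P_{k,\chi}$ if its nonzero weights are within a factor $\chi$ of one another, whatever $k$ is. We call it *balanced* if this holds with $\chi=O(1)$. Given $p^*\in\mathcal P_{k,\chi}$, put
$$R=\min(d,\chi),\qquad D=M(d+1),\qquad h(p,w)=p\otimes(1,w)\in\mathbb R^D.$$

**Comparison to the assumptions of Zaki et al.** Their critic error is an on-policy mean square error, maximized over all softmax mixtures. Ours is a uniform error for one mixture. If theirs vanishes, continuity gives (1) on the reachable states with $\Delta_{critic}=0$ and $W=\max(1,1/\Gamma_L)$, where $\Gamma_L$ is their conditioning constant. Nonzero values of the two errors are not directly comparable.

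## 4. Improper Learning with a Population of Actor-Critics

Each member $i$ of the population holds a pair $(p^i_t,w^i_t)$. One component is frozen at a point of a net, and the other is learned. We use mode ACTOR if $d\le\chi$, and mode CRITIC otherwise.

| | Mode ACTOR | Mode CRITIC |
|---|---|---|
| Frozen | critics, in a $W/\sqrt n$-net of the ball | actors, in a $1/\sqrt n$-net of $\mathcal P_{k,\chi}$ in $\ell_1$ |
| Learned | actors, initially uniform | critics, initially zero |
| $\sigma^2$ | $9MW^2$ | $9MW^2\chi/k$ |
| $H$ | $d\log(5Mn)$ | $k\log(5Mn)$ |

Here $n$ is the number of rounds, and the nets are maximal separated subsets. In the discounted setting put $\Delta=2\Delta_{critic}$. In the single-trajectory setting put $\gamma=1-n/T$. In both, set
$$\Delta'=\Delta+\frac{3W}{\sqrt n},\qquad\eta=\frac1{3\sigma}\sqrt{\frac H{Dn}},\qquad\alpha=\frac52\Big(3\eta^2\sigma^2+\frac{\eta\Delta'}{\sqrt D}\Big).$$

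**Algorithm 1: Population Actor-Critic (PopAC).** Let $\nu_1$ be uniform on the population. For $t=1,\dots,n$:

1. With $h_i=h(p_t^i,w_t^i)$, compute $\Sigma_t=\sum_i\nu_t(i)h_ih_i^\top$ and $G_t(i,j)=h_i^\top\Sigma_t^+h_j$, where $+$ denotes the pseudoinverse.
2. Draw $I_t\sim\nu_t$. Independently draw $\tau$ with $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$ for $j\ge0$.
3. Start from $s_0\sim\rho$ (discounted) or from the current state $s_0$ (single trajectory). Run $p_t^{I_t}$ for $\tau$ steps, reaching $s$. Apply a uniformly random controller $m_t$, and observe the reward $r_t$ and next state $s'$.
4. Let $\psi_t=\gamma\phi(s')+(1-\gamma)\phi(s_0)-\phi(s)$ (discounted) or $\psi_t=\phi(s')-\phi(s)$ (single trajectory). Define
$$Y_t(p,w)=Mp(m_t)\,(r_t+\psi_t^\top w),\qquad\kappa_t(i)=G_t(I_t,i).$$
5. With $x_t(i)=\eta\kappa_t(i)Y_t(p_t^i,w_t^i)$, update
$$\nu_{t+1}(i)\propto\nu_t(i)\big(1+x_t(i)+x_t(i)^2+\alpha G_t(i,i)\big).$$
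6. Update each member with $\alpha G_t(i,i)\le2$, and leave the others unchanged.
   - ACTOR: $p^i_{t+1}(m)\propto p_t^i(m)(1+y_m+y_m^2)$, where $y_m=\eta\kappa_t(i)Y_t(e_m,w_t^i)$.
   - CRITIC: $w^i_{t+1}$ is the projection of $w_t^i+\eta W^2\kappa_t(i)Mp_t^i(m_t)\psi_t$ onto the ball of radius $W$.

Output $\hat p=p_t^{I_t}$ for a uniformly random $t\in[n]$.

**Convergence Guarantees.**

**Theorem 4.1 (Global optimality).** *Under (1), PopAC uses $n\Lambda$ transitions in expectation, and*
$$V^{p^*}(\rho)-\mathbb E\,V^{\hat p}(\rho)\le27\Lambda W\sqrt{\frac{RMD\log(5Mn)}n}+6\Lambda\sqrt D\,\Delta_{critic}.$$
*The first term is at most $\epsilon$ after $\tilde O(RM^2dW^2\Lambda^3/\epsilon^2)$ expected transitions.*

**Theorem 4.2 (Single trajectory).** *Assume (2), and let $C=RMD\log(5MT)$. If $T\ge C$, PopAC with $n=\lceil(CT^2)^{1/3}\rceil$ satisfies*
$$\mathcal R(T)\le34\,W\,C^{1/3}T^{2/3}+3\sqrt D\,\Delta T.$$
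*Any steps left after round $n$ are played arbitrarily. For $T<C$ the bound holds trivially.*

**Remark 4.3.** Mode ACTOR needs neither $k$ nor $\chi$. In the discounted setting, mode CRITIC does not need $k$ either. Run it on $\mathcal P_{k',2\chi}$ for $k'=1,2,4,\dots,M$, and select the best output by rollouts. This costs only logarithmic factors.

Both theorems follow from one lemma. Let $\mathcal F_{t-1}$ be the history before round $t$.

**Lemma 4.4.** *Suppose $g\in[0,1]$ and $|\mathbb E[Y_t(p^*,w^*)\mid\mathcal F_{t-1},I_t]-g|\le\Delta$ for all $t$. Then*
$$g-\frac1n\sum_{t=1}^n\mathbb E\,Y_t(p_t^{I_t},w_t^{I_t})\le27W\sqrt{\frac{RMD\log(5Mn)}n}+3\sqrt D\,\Delta.$$

**Technical Challenges.** **(1)** In a linear bandit, the gain vector does not depend on the arm played. Here the state distribution depends on $I_t$, so $\kappa_t(i)Y_t$ is a biased score. **(2)** Covering actors and critics jointly would charge for the dimensions of both. We avoid this because $\mathbb E[\kappa_t(i)\mid\mathcal F_{t-1}]=1$ for *every* member, whatever pair it currently holds. A member can therefore treat $\kappa_t(i)$ as a given coefficient and learn its free component by online linear optimization.

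## 5. Lower Bounds

Below, $c>0$ is an absolute constant. In both theorems the hard instances share a known feature map, and the critic is exact. The comparator is an *optimal* mixture and is uniform on its support, so $R=1$.

**Theorem 5.1 (Sample complexity).** *Let $1\le W\le\Lambda$ and $\iota=\lceil\log_2(20M^2d\Lambda^3W^2/\epsilon^2)\rceil$. Suppose that*
$$M\ge2\iota,\qquad d\ge18\iota^2,\qquad\Lambda\ge81\iota^3,\qquad0<\epsilon\le\min\{W,\,W/(32\iota^2)\}.$$
*There is a family of MDPs satisfying (1) with $\Delta_{critic}=0$ with the following property. If a learner uses at most*
$$\frac c{\iota^{12}}\cdot\frac{M^2dW^2}{(1-\gamma)^3\epsilon^2}$$
*expected transitions on each member, then $V^{p^*}(\rho)-\mathbb E\,V^{\hat\pi}(\rho)\ge2\epsilon$ on some member. The learner may reset at any time and may output any history-dependent policy $\hat\pi$.*

**Theorem 5.2 (Regret).** *Let $W\ge1$, $T\ge M^2dW^3$ and $\iota=\lceil\log_2(20T)\rceil$. Suppose $M\ge2\iota$ and $d\ge18\iota^2$. For every learner there is a uniformly ergodic MDP satisfying (2) with $\Delta=0$ on which*
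$$\mathcal R(T)\ge c\,\iota^{-5}\,W(M^2d)^{1/3}T^{2/3}.$$

In these parameter ranges, the four theorems determine the minimax rates up to logarithms over comparators with polylogarithmic $\chi$. This class includes balanced mixtures and mixtures of polylogarithmic support. Over all comparators, they determine the exponents of $M$, $W$, $\Lambda$, $\epsilon$ and $T$, and leave one factor of $d$ in the sample complexity.

**Idea of the construction.** Each controller asserts one symbol of a secret string $z$, and the best mixture makes only true assertions. The MDP lets the learner write a string and hold it. Only holding $z$ pays an extra reward.

For the value of the best mixture to be linear, holding a wrong string must sometimes leak information about $z$. We confine this leak to roughly a $1/(M^2d)$ fraction of the possible attempts. We hide it in a nearly fair gamble with stakes of order $\Lambda$, and force a wait of order $\Lambda$, up to logarithms, between attempts.

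## References

- Agarwal, A., Luo, H., Neyshabur, B., Schapire, R. Corralling a band of bandit algorithms. COLT, 2017.
- Banijamali, E., Abbasi-Yadkori, Y., Ghavamzadeh, M., Vlassis, N. Optimizing over a restricted policy class in MDPs. AISTATS, 2019.
- Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., Tewari, A. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
- Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.
- Dani, V., Hayes, T., Kakade, S. The price of bandit information for online optimization. NIPS, 2007.
- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., Wang, R. Bilinear classes: a structural framework for provable generalization in RL. ICML, 2021.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
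- Liu, H., Wei, C.-Y., Zimmert, J. Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974, 2025a.
- Liu, H., Wei, C.-Y., Zimmert, J. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025b.
- Ross, S., Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
- Wang, Y., Wang, R., Kakade, S. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
- Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., Szepesvári, C. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. COLT, 2021.
- Weisz, G., Szepesvári, C., György, A. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
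- Zaki, M., Mohan, A., Gopalan, A., Mannor, S. Actor-critic based improper reinforcement learning. ICML, 2022. arXiv:2207.09090.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A. Proofs for the Population Actor-Critic

### A.1 Preliminaries

**Lemma A.1.** *Let $x\in\mathbb R$ and $y\ge0$. Then $\log(1+x+x^2+y)$ is at least $x-x^2+\frac25y$ if $y\le2$, and at least $1$ if $y>2$.*

*Proof.* We have $(1+2x+2x^2)(1-2x+2x^2)=1+4x^4\ge1$, and both factors are positive. Hence
$$\log(1+2x+2x^2)\ge-\log(1-2x+2x^2)\ge2x-2x^2.$$
By concavity,
$$\log(1+x+x^2+y)\ge\tfrac12\log(1+2x+2x^2)+\tfrac12\log(1+2y).$$
On $[0,2]$ the last term is at least $y(\log5)/4\ge\frac25y$. For $y>2$, use $1+x+x^2+y>11/4>e$. ∎

**Lemma A.2.** *In every round and for every member $i$,*
$$\sum_j\nu_t(j)G_t(i,j)h_j=h_i,\qquad\sum_j\nu_t(j)G_t(j,j)\le D,$$
$$\mathbb E[\kappa_t(i)\mid\mathcal F_{t-1}]=1,\qquad\mathbb E[\kappa_t(i)^2\mid\mathcal F_{t-1}]=G_t(i,i).$$

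*Proof.* All weights $\nu_t(i)$ are positive, so $h_i$ lies in the range of $\Sigma_t$. The first sum is $\Sigma_t\Sigma_t^+h_i=h_i$, and the second is $\operatorname{rank}\Sigma_t$. The linear functional that adds the coordinates $p(m)$ equals $1$ on every $h_j$. Applying it to the first identity gives the third, since $G_t$ is symmetric. The fourth is $h_i^\top\Sigma_t^+\Sigma_t\Sigma_t^+h_i=G_t(i,i)$. ∎

We have $\|\psi_t\|_2\le2$, so $|r_t+\psi_t^\top w|\le3W$. As $m_t$ is uniform, any pair $(p,w)$ determined by $\mathcal F_{t-1}$ and $I_t$ satisfies
$$\mathbb E\big[|Y_t(p,w)|\mid\mathcal F_{t-1},I_t\big]\le3W,\qquad\mathbb E\big[Y_t(p,w)^2\mid\mathcal F_{t-1},I_t\big]\le9MW^2\|p\|_2^2.\tag{3}$$
The second bound is at most $\sigma^2$ for every member, and for every mixture in mode ACTOR. Also $G_t(i,i)\le1/\nu_t(i)$, so by induction all random variables below are bounded.

### A.2 Proof of Lemma 4.4

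The first term of the claimed bound equals $9\sigma\sqrt{DH/n}=27\eta\sigma^2D$. If $\eta>1$, this exceeds $1+3W$ and the claim follows from (3). So assume $\eta\le1$.

**Step 1: the reference member.** In mode ACTOR, let $i^*$ have the frozen critic nearest to $w^*$, and put $(p^\circ,w^\circ)=(p^*,w^{i^*})$. In mode CRITIC, let $i^*$ have the frozen actor nearest to $p^*$, and put $(p^\circ,w^\circ)=(p^{i^*},w^*)$. By the resolution of the nets,
$$\big|\mathbb E[Y_t(p^\circ,w^\circ)\mid\mathcal F_{t-1},I_t]-g\big|\le\Delta'.\tag{4}$$

The volume bound for separated sets shows that the population size $Q$ is at most $(3\sqrt n)^d$ in mode ACTOR, and at most $(3M\sqrt n)^k$ in mode CRITIC. Put $H_0=\log M$ and $H_0=1/2$ in the two modes respectively. Then $\log Q+H_0\le H$.

Drop the index $i^*$ from $p_t,w_t,\kappa_t,x_t$, and write $G_t=G_t(i^*,i^*)$. Let $\mathcal T=\{t:\alpha G_t\le2\}$. Whether $t\in\mathcal T$ is determined by $\mathcal F_{t-1}$.

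**Step 2: the reference member learns its free component.** We claim that
$$\mathbb E\sum_{t\in\mathcal T}\big(\eta\kappa_tY_t(p^\circ,w^\circ)-x_t\big)\le H_0+2\eta^2\sigma^2\,\mathbb E\sum_{t\in\mathcal T}G_t.\tag{5}$$

In mode ACTOR, Lemma A.1 and $\log(1+a)\le a$ give, for $t\in\mathcal T$,
$$\log\frac{p_{t+1}(m)}{p_t(m)}\ge y_m-y_m^2-\sum_{m'}p_t(m')(y_{m'}+y_{m'}^2).$$
Average over $m\sim p^*$ and sum over $t\in\mathcal T$. The left side telescopes to at most $\log M$. On the right,
$$\sum_mp^*(m)y_m=\eta\kappa_tY_t(p^\circ,w^\circ),\qquad\sum_mp_t(m)y_m=x_t.$$
Finally, $\mathbb E[y_m^2\mid\mathcal F_{t-1}]\le\eta^2\sigma^2G_t$ by (3) and Lemma A.2. This proves (5).

In mode CRITIC, put $a_t=\kappa_tMp^\circ(m_t)\psi_t$. The summand in (5) is $\eta a_t^\top(w^*-w_t)$. Projection is nonexpansive, so as in Zinkevich (2003),
$$\eta a_t^\top(w^*-w_t)\le\frac{\|w_t-w^*\|_2^2-\|w_{t+1}-w^*\|_2^2}{2W^2}+\frac{\eta^2W^2}2\|a_t\|_2^2.$$
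The first term telescopes to at most $1/2$. Moreover,
$$W^2\,\mathbb E[\|a_t\|_2^2\mid\mathcal F_{t-1}]\le4MW^2\|p^\circ\|_2^2G_t\le\sigma^2G_t.$$
This again proves (5).

**Step 3: the weight of the reference member grows.** Let $F_t=1+x_t+x_t^2+\alpha G_t$. By (4) and Lemma A.2,
$$\mathbb E[\kappa_tY_t(p^\circ,w^\circ)\mid\mathcal F_{t-1}]\ge g-\Delta'\sqrt{G_t}\ge g-\Delta'\Big(\frac{G_t}{\sqrt D}+\frac{\sqrt D}4\Big).$$
Also $\mathbb E[x_t^2\mid\mathcal F_{t-1}]\le\eta^2\sigma^2G_t$. Combining these bounds with Lemma A.1 and (5) gives
$$\mathbb E\sum_{t\in\mathcal T}\log F_t\ge-H_0+\mathbb E\sum_{t\in\mathcal T}\Big[\eta g-\frac{\eta\Delta'\sqrt D}4+G_t\Big(\frac25\alpha-3\eta^2\sigma^2-\frac{\eta\Delta'}{\sqrt D}\Big)\Big].$$
The coefficient of $G_t$ is zero by the choice of $\alpha$. For $t\notin\mathcal T$, Lemma A.1 gives $\log F_t\ge1\ge\eta g$. Hence
$$\mathbb E\sum_{t=1}^n\log F_t\ge n\eta\big(g-\Delta'\sqrt D/4\big)-H_0.\tag{6}$$

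**Step 4: the total weight follows the learner's score.** Let $Z_t$ be the normalizer in the update of $\nu_t$. Since $Y_t(p,w)$ is linear in $h(p,w)$, the first identity of Lemma A.2 gives
$$\sum_i\nu_t(i)x_t(i)=\eta Y_t(p_t^{I_t},w_t^{I_t}).$$
Using $\log Z_t\le Z_t-1$, (3) and Lemma A.2, we obtain
$$\mathbb E\log Z_t\le\eta\,\mathbb E\,Y_t(p_t^{I_t},w_t^{I_t})+(\eta^2\sigma^2+\alpha)D.\tag{7}$$

Since $\nu_{n+1}(i^*)\le1$, we have $\sum_t\log F_t\le\log Q+\sum_t\log Z_t$. Substituting (6) and (7) yields
$$g-\frac1n\sum_t\mathbb E\,Y_t(p_t^{I_t},w_t^{I_t})\le\frac H{n\eta}+\frac{17}2\eta\sigma^2D+\frac{11}4\cdot3W\sqrt{\frac Dn}+\frac{11}4\sqrt D\,\Delta.$$
Each of the first three terms is at most $3\sigma\sqrt{DH/n}$. For the third, this uses $\sigma^2H\ge9W^2$. ∎

### A.3 Proof of Theorem 4.1

Condition on $\mathcal F_{t-1}$ and $I_t$, and let $(p,w)$ be the pair played. The state $s$ has law $\mu=(1-\gamma)\sum_j\gamma^j\rho P_p^j$. For any pair $(p',w')$, with $v'=\phi^\top w'$, the conditional mean of $Y_t(p',w')$ is
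$$\mathbb E_{s\sim\mu}\big[r_{p'}(s)+\gamma P_{p'}v'(s)-v'(s)\big]+(1-\gamma)v'(\rho).\tag{8}$$

For the pair played, the terms in $v'$ cancel because $\mu=(1-\gamma)\rho+\gamma\mu P_p$. So (8) equals $(1-\gamma)V^p(\rho)$.

For $(p^*,w^*)$, replacing $v'$ by $V^{p^*}$ changes (8) by at most $2\Delta_{critic}$ and makes the bracket vanish. So Lemma 4.4 applies with $g=(1-\gamma)V^{p^*}(\rho)$, and multiplying its conclusion by $\Lambda$ gives the bound. Each round has expected length $\mathbb E[\tau+1]=\Lambda$. ∎

### A.4 Proof of Theorem 4.2

Assumption (2) gives the hypothesis of Lemma 4.4, whatever the law of $s$. Let $\mathcal E$ be the right side of that lemma. Here $\Lambda=T/n\ge1$.

Condition on the history and on the pair $(p,w)$ played in a round, and put $v=\phi^\top w$. Since $\tau$ is geometric, every function $f$ satisfies
$$\mathbb E\sum_{j<\tau}f(s_j)=(\Lambda-1)\,\mathbb Ef(s_\tau).$$
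Taking $f=r_p+P_pv-v$ gives
$$(\Lambda-1)\,\mathbb E\,Y_t(p,w)=\mathbb E\sum_{j<\tau}r_p(s_j)+\mathbb E[v(s_\tau)-v(s_0)].$$
The expected reward of the round is therefore at least $(\Lambda-1)\mathbb E\,Y_t(p,w)-2W$. Over all $n$ rounds it is at least $(T-n)(g-\mathcal E)-2Wn$.

The total length of the rounds has mean $T$ and variance at most $T^2/n$. So at most $T/\sqrt n$ of this expected reward falls after time $T$, and
$$\mathcal R(T)\le3Wn+T/\sqrt n+T\mathcal E.$$
Substituting $(CT^2)^{1/3}\le n\le2(CT^2)^{1/3}$ and $n\le T$ gives the theorem. ∎

## B. Proofs of the Lower Bounds

### B.1 The Hard Family

Fix integers $k\ge3$, $b\ge1$, $\ell\ge0$, and a number $\zeta\in(0,1/2]$. Put $N=kb$ and $\omega=1/(\Lambda-1)$, so that $\gamma(1+\omega)=1$. Assume
$$k2^b\le M,\qquad\ell+2b\le N,\qquad2^{\ell+1}(N+1)^2\le d,\qquad Nk^2\omega\le\tfrac1{40}.\tag{9}$$
Define
$$L=\frac1{4N\omega},\quad\lambda=\frac1{1+L\omega},\quad\beta=\frac1{1+k\omega},\quad u=\zeta\Lambda,\quad\theta=\frac{N-1}{N\lambda\beta^k}.$$
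Let $\theta_i=\theta$ for $i<k$, and $\theta_k=\theta(1+k\omega)$. By (9), $L\ge1$ and $L\omega+k(k+1)\omega\le1/(2N)$. Hence
$$\lambda\beta^k\ge e^{-1/(2N)}\ge\tfrac56,\qquad\theta_i\le e^{-1/(2N)}\le1-\tfrac1{4N},\qquad4Nk\omega\le\tfrac1{30}.\tag{10}$$

**Strings and actions.** A *string* $z\in\{\pm1\}^N$ consists of $k$ consecutive *symbols* $z_1,\dots,z_k$ of $b$ bits each. The actions are the pairs $(i,a)$ with $i\in[k]$ and $a$ a symbol. Each controller plays one fixed action, every action has a controller, and any remaining controllers are duplicates. Let $p_z$ be uniform on $k$ controllers playing $(1,z_1),\dots,(k,z_k)$.

For strings $v,z$, let $A_v(z)$ be the fraction of bits on which they agree. Let $B_v(z)$ indicate that their first $\ell$ bits agree, and put $f_v=B_vA_v$.

A *ticket* is either the constant function $1$ or one of the functions
$$f_{v,i,a}(z)=B_v(z)\cdot\frac N{N-1}A_v(z^{i\leftarrow a}),\qquad a\ne v_i,$$
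where $z^{i\leftarrow a}$ is $z$ with symbol $i$ replaced by $a$. Tickets take values in $[0,1]$, because $z^{i\leftarrow a}\neq v$.

**States and transitions.** There are two absorbing states $\oplus$ and $\ominus$. The other states are of three kinds, where $f$ ranges over tickets. The initial state is $\mathrm{Wait}(1)$.

- $\mathrm{Wait}(f)$. Every action leads to $\mathrm{Read}(f,\emptyset)$ with probability $1/L$. Otherwise the state is unchanged.
- $\mathrm{Read}(f,y)$, where $y$ has $j<k$ symbols. Action $(j+1,a)$ appends $a$ to $y$, and other actions have no effect. If appending completes a string $v$, the next state is $\mathrm{Hold}(v)$ with probability $f(v)$. Otherwise it is $\oplus$ or $\ominus$ with equal probability.
- $\mathrm{Hold}(v)$. Actions $(i,v_i)$ have no effect. An action $(i,a)$ with $a\ne v_i$ is an *exit*. It leads to $\mathrm{Wait}(f_{v,i,a})$ with probability $\theta_i$, and to $\oplus$ and $\ominus$ with probabilities $(1-\theta_i)/2+\xi$ and $(1-\theta_i)/2-\xi$.

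In the reference MDP $\mathcal M_0$, every $\xi$ is zero. Its reward $r_0(s)$ is $1$ at $\oplus$, $0$ at $\ominus$, and $1/2$ elsewhere.

The MDP $\mathcal M_z$ differs from $\mathcal M_0$ in two ways.

1. The reward at $\mathrm{Hold}(z)$ is $1/2+\zeta$.
2. The exit $(i,a)$ from $\mathrm{Hold}(v)$ has $\xi=k\omega\zeta f_v(z)$ if $i<k$, $a=z_i$, and $v$ agrees with $z$ on all symbols after the $i$-th.

By (10), $\xi\le(1-\theta)/4$, so these are valid probabilities.

*Excess* reward means reward minus $1/2$, and excess value means value minus $\Lambda/2$. The absorbing states have excess values $\pm\Lambda/2$. The gamble at an exit therefore contributes $\Lambda\xi\le k\omega u$ to the expected excess value of the next state.

### B.2 The Best Mixture Has a Linear Value Function

For a list $y$ of $j$ symbols, let $y\circ z$ be $y$ followed by $z_{j+1},\dots,z_k$.

**Lemma B.1.** *In $\mathcal M_z$, the excess value $U$ of $p_z$ satisfies*
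$$U(\mathrm{Hold}(v))=uf_v(z),\qquad U(\mathrm{Wait}(f))=u\lambda\beta^kf(z),$$
$$U(\mathrm{Read}(f,y))=u\beta^{k-j}f(y\circ z)f_{y\circ z}(z).$$

*Proof.* We check the Bellman equation. Under $p_z$, the state $\mathrm{Hold}(z)$ is never left, and $\zeta+\gamma u=u$. At every other nonabsorbing state the excess reward is zero, so we need $P_{p_z}U=(1+\omega)U$.

At $\mathrm{Wait}(f)$, the state changes with probability $1/L$. Since $f_z(z)=1$, the change multiplies $U$ by $1+L\omega$, as required.

At $\mathrm{Read}(f,y)$, the symbol $z_{j+1}$ is appended with probability $1/k$. This leaves $y\circ z$ unchanged, so it multiplies $U$ by $1+k\omega$. For the last symbol the same holds in expectation.

At $\mathrm{Hold}(v)$ with $v\ne z$, the mixture uses only exits of the form $(i,z_i)$. For these, $f_{v,i,z_i}(z)=\frac N{N-1}f_v(z)$. The expected next value of $U$ is therefore
$$(\theta_i/\theta)\,uf_v(z)+\Lambda\xi.$$
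If $i$ is the last symbol on which $v$ and $z$ differ, this equals $(1+k\omega)uf_v(z)$. The extra factor comes from $\theta_k$ when $i=k$, and from $\xi$ when $i<k$. Every other action of $p_z$ preserves $U$ in expectation. The distinguished action has probability $1/k$, which completes the check. ∎

**Lemma B.2.** *There is a feature map $\phi$, independent of $z$, with dimension at most $d$ and $\|\phi\|_2\le1$, such that $V^{p_z}=\phi^\top w_z$ in $\mathcal M_z$ and $\|w_z\|_2\le\Lambda N^2$.*

*Proof.* Put $\bar z=(1,z)$. We claim that at each nonabsorbing state $s$, as a function of $z$,
$$U(s)=u\,c_s\,\mathbf 1\{z\text{ begins with }x_s\}\,(a_s^\top\bar z)(\tilde a_s^\top\bar z).$$
Here $c_s\in[0,1]$, the bit string $x_s$ has length at most $\ell$, and both affine factors take values in $[0,1]$ on the cube.

This is immediate for Hold and Wait states. At a Read state, substituting $y$ preserves affinity and range, and $A_{y\circ z}(z)$ is affine in $z$. It remains to check the indicators. For the constant ticket, $B_{y\circ z}(z)$ says that $z$ begins with the first $\min(jb,\ell)$ bits of $y$. For the ticket $f_{v,i,a}$, the product $B_v(y\circ z)B_{y\circ z}(z)$ equals $B_v(z)$ if $y$ and $v$ agree on those bits, and equals $0$ otherwise. This proves the claim.

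By Parseval's identity, $\|a_s\|_2,\|\tilde a_s\|_2\le1$. Let $e_x$ be orthonormal vectors indexed by the bit strings of length at most $\ell$. With $c_s=0$ at absorbing states, set
$$\phi(s)=\frac1{\sqrt2}\big(r_0(s),\;c_s\,e_{x_s}\otimes a_s\otimes\tilde a_s\big),\qquad w_z=\sqrt2\Big(\Lambda,\;u\sum_xe_x\otimes\bar z\otimes\bar z\Big).$$
The sum runs over the $\ell+1$ prefixes of $z$ of length at most $\ell$.

Then $\phi^\top w_z=V^{p_z}$, and the dimension is at most $2^{\ell+1}(N+1)^2\le d$. Since $\zeta\le1/2$, $\ell+1\le N$ and $N\ge3$,
$$\|w_z\|_2^2\le\Lambda^2\big(2+N(N+1)^2/2\big)\le\Lambda^2N^4.\qquad∎$$

**Lemma B.3.** *In $\mathcal M_z$, every policy has excess value at most $u$ from every nonabsorbing state. The mixture $p_z$ is optimal among mixtures from the initial state.*

*Proof.* Consider the function equal to $u$ at nonabsorbing states and $\pm\Lambda/2$ at the absorbing ones. From a nonabsorbing state, its expected next value is at most $u$ under every action. For a biased exit this is because $\theta+k\omega\le1$, by (10). Since $\zeta+\gamma u=u$, the function is a supersolution of the Bellman optimality equation. This proves the first claim.

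Suppose a mixture gives total weight $q_i$ to the actions $(i,\cdot)$. It earns no excess reward before its first Hold state. The expected discount factor on arrival there is $\lambda\prod_i(1+\omega/q_i)^{-1}$. By convexity of $q\mapsto\log(1+\omega/q)$, this is at most $\lambda\beta^k$. The excess value of the mixture is thus at most $u\lambda\beta^k$, which $p_z$ attains by Lemma B.1. ∎

### B.3 The Secret Is Hard to Find

**Lemma B.4.** *Let*
$$T_0=\min\Big\{\frac{2^N}{20},\ \frac{2^{\ell+2b}}{12800\,N^2k^2\omega^3\zeta^2}\Big\}.$$
*Let $z$ be uniform. A learner making at most $T_0$ transitions in $\mathcal M_z$, with resets allowed, visits $\mathrm{Hold}(z)$ with probability at most $1/10$.*

*Proof.* We may delete the extra reward at $\mathrm{Hold}(z)$, since this does not affect the probability of a first visit. In $\mathcal M_0$ the learner visits at most $T_0$ Hold states. It therefore finds a uniform $z$ with probability at most $1/20$.

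The two MDPs now differ only at exits with $i<k$. Fix such an exit. It is biased only for strings $z$ with prescribed first $\ell$ bits and prescribed last two symbols. These positions are disjoint by (9), so the fraction of such strings is at most $2^{-\ell-2b}$.

Let $q=(1-\theta)/2\ge1/(8N)$. When the exit is biased, the KL divergence of its transition law in $\mathcal M_0$ from that in $\mathcal M_z$ is
$$-q\log(1-\xi^2/q^2)\le2\xi^2/q\le16Nk^2\omega^2\zeta^2.$$

Every exit is preceded by its own passage from a Wait state to a Read state. Each transition is such a passage with conditional probability at most $1/L$. So in any of our MDPs, and for any learner,
$$\mathbb E[\text{number of exits in }T\text{ transitions}]\le T/L=4N\omega T.\tag{11}$$

By the chain rule, the KL divergence of the law of the interaction in $\mathcal M_0$ from that in $\mathcal M_z$, averaged over $z$, is at most
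$$4N\omega T_0\cdot2^{-\ell-2b}\cdot16Nk^2\omega^2\zeta^2\le1/200.$$
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/20$. Adding the two contributions proves the lemma. ∎

### B.4 Choice of Parameters

In both theorems take
$$b=\lfloor\log_2(M/\iota)\rfloor,\qquad k=\lceil\iota/b\rceil,\qquad\ell=\lfloor\log_2(d/(18\iota^2))\rfloor.$$
The hypotheses give $b\ge1$, $\ell\ge0$ and $\ell+2b\le\log_2(M^2d)<\iota$. Consequently
$$3\le k\le\iota,\qquad\iota\le N\le2\iota,\qquad2^{\ell+2b}\ge\frac{M^2d}{144\,\iota^4}.\tag{12}$$
The first three conditions of (9) follow, and the fourth holds whenever $\Lambda\ge81\iota^3$.

At the end of each proof we multiply all rewards by $W/(\Lambda N^2)\le1$. This gives the learner no new information. By Lemma B.2, it brings the norm of the critic down to at most $W$.

### B.5 Proof of Theorem 5.1

Set $\zeta=4N^2\epsilon/W\le1/2$. The second term in $T_0$ is at most $M^2d\Lambda^3W^2/\epsilon^2\le2^N/20$, so it is the minimum. By (12), for an absolute constant $c'>0$,
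$$T_0\ge\frac{c'M^2dW^2\Lambda^3}{\iota^{12}\epsilon^2}.$$
Also $2^{\ell+2b}/\zeta^2\ge16$ and $\omega^{-2}\ge1600N^2k^4$, so $T_0\ge2k^2(\Lambda-1)\ge8\Lambda$.

Suppose the learner uses at most $T_0/20$ expected transitions on each $\mathcal M_z$. By Markov's inequality, it uses more than $T_0/2$ with probability at most $1/10$.

Form a new learner that runs the old one for at most $T_0/2$ transitions. If an output $\hat\pi$ has been produced, it then resets and runs $\hat\pi$ for $\lceil3\Lambda\rceil$ steps. This takes at most $T_0$ transitions, so Lemma B.4 applies.

Let $\tau_z$ be the time at which $\hat\pi$ first reaches $\mathrm{Hold}(z)$ from the initial state. Averaging over $z$ and the learner's randomness,
$$\mathbb P(\tau_z\le3\Lambda)\le\tfrac1{10}+\tfrac1{10},\qquad\text{so}\qquad\mathbb E\gamma^{\tau_z}\le\tfrac15+e^{-3}\le\tfrac14.$$
By Lemma B.3, the expected discounted excess reward earned from time $\tau_z$ onward is at most $u/4$.

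All other excess reward comes from absorption before $\tau_z$. Absorption from a Read state has mean excess zero, and each exit contributes at most $k\omega u$ in expectation. Each exit absorbs with probability at least $1/(4N)$, so a trajectory has at most $4N$ exits in expectation. By (10), they contribute at most $u/30$.

The mixture $p_z$ has excess value at least $5u/6$. The average suboptimality is therefore at least
$$u\big(\tfrac56-\tfrac14-\tfrac1{30}\big)\ge u/2.$$
After rescaling the rewards, $u/2$ becomes $\zeta W/(2N^2)=2\epsilon$. Some $z$ attains at least the average. ∎

### B.6 Proof of Theorem 5.2

Set $\zeta=1/2$ and
$$\Lambda=1+200\,\iota^3\big(T/(M^2d)\big)^{1/3}.$$
Then $\Lambda\ge\max(W,81\iota^3)$, and (12) gives $T\le T_0$.

Let $\bar{\mathcal M}_z$ follow $\mathcal M_z$ with probability $\gamma$ at each step, and otherwise move to the initial state. This MDP is uniformly ergodic. In it, every mixture $p$ has average reward $(1-\gamma)V^p(\rho)$, and $V^p$ solves its Poisson equation.

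Hence $p_z$ is an optimal mixture, and the equation in (2) holds with $\Delta=0$, $v=\phi^\top w_z$ and
$$g=\tfrac12+\zeta\lambda\beta^k\ge\tfrac12+\tfrac56\zeta.$$

A learner with resets in $\mathcal M_z$ can simulate $\bar{\mathcal M}_z$ by tossing the restart coin itself. By Lemma B.4, visits to $\mathrm{Hold}(z)$ therefore contribute at most $\zeta T/10$ to the expected excess reward, on average over $z$.

An absorbing state of $\mathcal M_z$ is now occupied until the next restart. This takes $\Lambda$ steps in expectation, with the same law for $\oplus$ and $\ominus$. So absorption from a Read state again contributes zero, and each exit contributes at most $\Lambda\xi\le k\omega\zeta\Lambda$. By (10), (11) and $\omega\Lambda=1/\gamma\le3/2$, all exits together contribute at most
$$4N\omega T\cdot k\omega\zeta\Lambda\le\zeta T/20.$$

The average regret is thus at least $\zeta T\big(\frac56-\frac1{10}-\frac1{20}\big)\ge T/4$. After rescaling the rewards, some $z$ gives
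$$\mathcal R(T)\ge\frac{WT}{4\Lambda N^2}\ge c\,\iota^{-5}\,W(M^2d)^{1/3}T^{2/3}.\qquad∎$$

## C. Discussion

A linear critic for the best mixture alone suffices for globally optimal improper learning. The results have four limitations.

- **Unbalanced mixtures.** When a few heavy controllers are combined with many light ones, our sample complexity bounds differ by the factor $\min(d,\chi)$. We do not know which bound is right.
- **Computation.** PopAC runs in polynomial time for fixed $d$ (mode ACTOR) or fixed $k$ (mode CRITIC), and in exponential time in general. The NP-hard instances of Banijamali et al. (2019) have an exact critic with $d=M+3$, so a general polynomial-time method that outputs a mixture is unlikely.
- **Critic error.** It is amplified by a factor of order $\sqrt{Md}$, which we have not shown to be necessary.
- **Unbounded systems.** Rewards and features are bounded here. Infinite buffers and unstable linear systems are not covered.
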